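\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\rmax}{\mathrm{rmax}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Counting Proof of the Size Bound for Conjunctive Queries
with General Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Valiant and Valiant (2009)~\cite{VV} that
bounds the size of the result of a conjunctive query, on any finite database
satisfying a given set of functional dependencies, by means of a linear
program. The standard proof takes entropies as a feasible point of the program,
and relies on Shannon's inequalities for its feasibility. We prove the same
bound by counting: we write satisfying assignments as the rows of a table, and
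ask how many different forms a set of columns can take when the rows are
shuffled. For these counts, submodularity is the inclusion of one set in
another. The proof needs no probability, convexity or duality. It consists of
the pigeonhole principle, one counting identity, and one elementary limit.

Shuffling a table is a known device in information theory. Our observation is
that it gives the size bound directly, without the counts ever being evaluated
or converted into entropies.
\end{abstract}

\section{Introduction}

Our aim in this paper is a proof from first principles of the main theorem of
Valiant and Valiant~\cite[Theorem 3.1]{VV}, now known as the \emph{polymatroid
bound} (see also the journal paper~\cite{GLVV}). The theorem concerns a
conjunctive query
$$Q = R_0(u_0) \leftarrow R_1(u_1) \wedge \ldots \wedge R_m(u_m)$$
and a finite database $D$ that satisfies a given set of functional
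dependencies. It states that
$$|Q(D)| \le \rmax(Q,D)^{s(Q)},$$
where $\rmax(Q,D)$ is the largest size of an input relation, and $s(Q)$ is the
value of a linear program with one unknown $h(S)$ for each set $S$ of query
variables. Bounds of this kind limit how much data a query can produce, and
they guide the design of join algorithms~\cite{tutorial}.

For join queries without dependencies, Grohe and Marx~\cite{GM} showed that the
fractional edge cover number is a valid exponent, and Atserias, Grohe, and
Marx~\cite{AGM} showed that it is the best one. That upper bound also has an
entropy-free proof, by induction from H\"older's inequality
(see~\cite{Suciu}). Gottlob, Lee, and Valiant~\cite{GLV} went on to treat
projections and simple dependencies.

General dependencies were handled in~\cite{VV} with information theory. One
draws a satisfying assignment at random, so that the resulting answer is
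uniform, and lets $h(S)$ be the normalized entropy of its restriction to $S$.
This is still the standard argument~\cite{Suciu,tutorial}, and it is the
simplest earlier proof that we know. It is brief because it quotes two theorems:
entropy is submodular, and entropy is at most the logarithm of the support
size. Both are usually derived from Jensen's inequality. Another proof, due to
Abo Khamis, Ngo, and Suciu~\cite{express}, converts a dual solution of the
program into a sequence of operations on sub-probability measures. It is
longer, but it also yields an algorithm.

It is tempting to avoid entropy by letting $h(S)$ be the logarithm of the size
of the projection onto $S$. This function, however, need not be submodular. For
the table with columns $X,Y,Z$ and rows
$$000,\quad 010,\quad 100,\quad 110,\quad 001,$$
the projections onto $XZ$, $YZ$, $Z$, $XYZ$ have sizes $3,3,2,5$, and
$3\cdot 3<2\cdot 5$. Suppose instead that we keep all five rows, and count the
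different results of \emph{shuffling} them, as seen in the columns $S$. The
four counts become $30,30,5,120$, and now $30\cdot 30\ge 5\cdot 120$. The same
inequality holds for every table, because a shuffle that must leave more
columns unchanged has fewer things it can do to any other column. Our proof
applies this observation to a table chosen by the pigeonhole principle.

The devices involved are not new. The closest earlier work is that of Chan and
Yeung~\cite{CY} (see also~\cite{Chan}), who let the symmetric group act on a
table in just this way to show that linear inequalities for entropies
correspond to inequalities for indices of subgroups. Our counts are such
indices, and their submodularity is well known. Ruzsa~\cite{Ruzsa} used the
same sets of rearrangements to pass from counting inequalities to entropy
inequalities, and Majenz~\cite[Section 6.2.2]{Majenz} derives Shannon's
inequalities from their sizes. The pigeonhole step and the limit come from the
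method of types~\cite{Csiszar}, and are a form of the tensor power trick. In
database theory, the construction of Chan and Yeung has served to build
worst-case instances, that is, to prove \emph{lower} bounds~\cite{GT,panda}.
What we contribute is the direct route from this construction to the upper
bound, which we have not seen written down.

Section~\ref{sec:prelim} fixes notation and states the linear program.
Section~\ref{sec:size} contains the whole proof, followed by its extension to
degree constraints. Section~\ref{sec:entropy} compares it with the entropy
proof.

\section{Preliminaries}\label{sec:prelim}

We first recall the database notions that we need, and then define the exponent
$s(Q)$. Logarithms are to base $2$.

\subsection{Database Terminology}

In the query $Q$ above, each $u_i$ is a list of variables, possibly with
repetitions, and the relation names $R_1,\ldots,R_m$ need not be distinct. We
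write $V$ for the set of all variables; each of them occurs in some $u_i$ with
$i\ge1$. Where a set is expected, $u_i$ stands for the set of its variables.

A database $D$ interprets each input relation name as a finite relation. A
\emph{witness} is an assignment $\theta$ of values to $V$ such that
$\theta(u_i)\in R_i$ for all $i\ge 1$. Its \emph{answer} is $\theta(u_0)$, and
$Q(D)$ is the set of all answers.

A functional dependency on a relation says that tuples which agree in certain
positions also agree in one further position. Each atom of that relation turns
it into a dependency $S\rightarrow X$, with $S\subseteq V$ and $X\in V$. Thus,
if $D$ satisfies the dependency, any two witnesses that agree on $S$ also agree
on $X$.

\subsection{The Linear Program}

For a real function $h$ on the subsets of $V$, write
$h(W|S)=h(S\cup W)-h(S)$. We identify a variable $X$ with the set $\{X\}$.

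\begin{definition}[\cite{VV}]\label{def:lp}
Given a query $Q$ and a set of functional dependencies, $s(Q)$ is the maximum
of $h(u_0)$ over all $h$ with $h(\emptyset)=0$ such that
\begin{align}
h(u_i) &\le 1 && \text{for all } i\ge 1, \tag{a}\\
h(X|S) &= 0 && \text{for each dependency } S\rightarrow X, \tag{b}\\
h(X|V-X) &\ge 0 && \text{for all } X\in V, \tag{c}\\
h(X|S) &\ge h(X|S\cup Y) && \text{for all } X,Y\in V,\ S\subseteq V-\{X,Y\}.
\tag{d}
\end{align}
\end{definition}

Constraint (d) is submodularity, written in~\cite{VV} as $I(X;Y|S)\ge0$. The
maximum exists and lies in $[0,|V|]$. Indeed, $h=0$ is feasible, and (c) and
(d) give $0\le h(X|S)\le h(X)$, so a feasible $h$ is monotone, has $h(X)\le1$
by (a), and has $h(u_0)\le|V|$.

\section{Size Bounds}\label{sec:size}

We now prove the bound. The statement in~\cite{VV} assumes that the query has
been chased; the proof below applies whether or not it has.

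\begin{theorem}[Theorem 3.1 from~\cite{VV}]\label{thm:main}
Let $Q$ be a conjunctive query with an arbitrary set of functional
dependencies. Every finite database $D$ that satisfies the dependencies has
$$|Q(D)|\le \rmax(Q,D)^{s(Q)}.$$
\end{theorem}

\begin{proof}
Let $N=|Q(D)|$ and $r=\rmax(Q,D)$. If $r\le1$ there are at most $r$ witnesses,
so we may assume that $r\ge2$ and $N\ge1$.

Fix an integer $\ell\ge1$. There are $N^\ell$ lists of $\ell$ answers. Up to
reordering there are at most $(\ell+1)^N$, since each answer occurs between $0$
and $\ell$ times. Hence some list has at least $N^\ell/(\ell+1)^N$ distinct
reorderings. Choose a witness for each entry of this list, and write these
witnesses, in order, as the rows of a table $T$ with one column per variable.

For $S\subseteq V$, let $T_S$ consist of the columns $S$ of $T$, with all
$\ell$ rows kept in order. Let $P(S)$ be the number of distinct tables
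$\sigma T_S$, as $\sigma$ ranges over the permutations of the rows. Then
$P(\emptyset)=1$, and
\begin{equation}\label{eq:ends}
P(u_0)\ge \frac{N^\ell}{(\ell+1)^N},\qquad\qquad
P(u_i)\le r^\ell\quad (i\ge1),
\end{equation}
the latter because each $\sigma T_{u_i}$ is a list of $\ell$ tuples of $R_i$.

Next, consider the forms that column $X$ can take under permutations that leave
the columns $S$ unchanged:
$$F(X|S)=\{\gamma T_X:\ \gamma T_S=T_S\}.$$
The permutations that produce a given table $\sigma T_S$ are the products
$\sigma\gamma$ with $\gamma T_S=T_S$. The $X$-columns that can accompany this
table therefore form the set $\sigma F(X|S)$, whose size does not depend on
$\sigma$. Thus
\begin{equation}\label{eq:chain}
P(S\cup X)=P(S)\cdot|F(X|S)|.
\end{equation}

Put $h(S)=\log P(S)/(\ell\log r)$, so that
$h(X|S)=\log|F(X|S)|/(\ell\log r)$. We check the four constraints.
\begin{itemize}
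\item[(a)] This is the second inequality in~\eqref{eq:ends}.
\item[(b)] A permutation that leaves $T_S$ unchanged replaces each row by one
that agrees with it on $S$. If $S\rightarrow X$, the two rows agree on $X$ as
well, so $F(X|S)=\{T_X\}$.
\item[(c)] Every $F(X|S)$ contains $T_X$.
\item[(d)] $F(X|S)\supseteq F(X|S\cup Y)$, by definition.
\end{itemize}
Hence $h(u_0)\le s(Q)$, which with~\eqref{eq:ends} gives
$N^\ell/(\ell+1)^N\le r^{\ell s(Q)}$. Take $\ell$-th roots and let
$\ell\to\infty$. Since $(\ell+1)^{N/\ell}\to1$, we obtain $N\le r^{s(Q)}$.
\end{proof}

\begin{remark}\label{rem:e}
The pigeonhole step and the limit serve only to remove a factor of $e$. If the
list simply contains each answer once, then $\ell=N$ and $P(u_0)=N!$. The same
check gives $(N/e)^N\le N!\le r^{Ns(Q)}$, and so $N\le e\cdot r^{s(Q)}$.
\end{remark}

The bound was later generalized to degree constraints by Abo Khamis, Ngo, and
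Suciu~\cite{fd,panda}, and the proof above covers this version too. Given
$S,W\subseteq V$ and $d\ge1$, say that $D$ satisfies the \emph{degree
constraint} $(S,W,d)$ if the witnesses with any fixed value on $S$ take at most
$d$ values on $W$. A bound on the size of a relation gives such a constraint
with $S=\emptyset$, and a functional dependency gives one with $d=1$.

\begin{proposition}\label{prop:degree}
Suppose that the finite database $D$ satisfies a set of degree constraints for
$Q$. Let $b$ be the supremum of $h(u_0)$ subject to $h(\emptyset)=0$, to
\textup{(c)} and \textup{(d)}, and to $h(W|S)\le\log d$ for each constraint
$(S,W,d)$. Then $|Q(D)|\le 2^b$.
\end{proposition}

\begin{proof}
Assume $N=|Q(D)|\ge1$, take $T$ and $P$ as before, and put
$h(S)=\log P(S)/\ell$. Constraints (c) and (d) hold as before. The definition
of $F$ and the proof of~\eqref{eq:chain} are unchanged if $X$ is replaced by a
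set $W$. In any member of $F(W|S)$, row $j$ is the $W$-value of a witness that
agrees on $S$ with row $j$ of $T$. So a constraint $(S,W,d)$ gives
$|F(W|S)|\le d^\ell$, that is, $h(W|S)\le\log d$. Hence
$N^\ell/(\ell+1)^N\le 2^{\ell b}$, and we again take $\ell$-th roots and let
$\ell\to\infty$.
\end{proof}

\section{Shuffles and Entropy}\label{sec:entropy}

We now set the two proofs side by side; nothing here is needed for
Section~\ref{sec:size}. Both proofs exhibit a feasible point of the same
program. They differ in what it takes to verify that point.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{0.36\textwidth}|p{0.34\textwidth}}
 & Entropy proof & Counting proof\\ \hline
$h(X|S)$ & chain rule for conditional entropy & identity~\eqref{eq:chain}\\
(a) & the uniform distribution maximizes entropy (Jensen)
    & there are at most $r^\ell$ lists\\
(b) & a determined variable has conditional entropy zero
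    & $F$ is a singleton\\
(c) & conditional entropy is nonnegative & $F$ is nonempty\\
(d) & conditional mutual information is nonnegative (Jensen)
    & one set contains another\\
objective & entropy of a uniform answer & pigeonhole and a limit
\end{tabular}
\end{center}

The saving is in rows (a) and (d), which hold the real content of the entropy
proof. For shuffles, both follow at once from the definitions. The cost is in
the last row, where an exact evaluation is replaced by a limit. A reader who
takes the theorems about entropy for granted will find the argument
of~\cite{VV} no longer than ours. The sense in which ours is simpler is that,
at about the same length, it leaves no such theorems to be proved.

Nothing is lost by the change. If $\sigma$ is a uniformly random permutation,
then $\sigma T_S$ is uniform on its $P(S)$ possible values, since each of them
is produced by equally many permutations. So $\log P(S)$ is the joint entropy
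of the random columns $\sigma T_X$, $X\in S$, as in~\cite{CY}. Our feasible
point therefore satisfies every homogeneous linear inequality that is valid for
entropies, including non-Shannon inequalities such as that of Zhang and
Yeung~\cite{ZY}. Like the entropy proof, the counting proof remains valid when
any of these are added to the program.

\section{Conclusions}

The polymatroid bound follows from the symmetry of a table under permutations
of its rows, and the same argument handles projections, repeated relations,
compound dependencies and degree constraints. It does not, as it stands, give
an algorithm, since the table is built from answers that are already known.
Other proofs of the bound have been turned into query
plans~\cite{panda,express}, and it would be interesting to know whether this
one has an algorithmic counterpart.

\end{document}
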